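# Lower Bounds on the Order of Lie Algebraic Conditions for Sampled-Data Feedback Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition of Tsinias and Theodosis for sampled-data stabilization of single-input affine systems involves a smooth Lyapunov function and an order $N$. We determine the least order, over all such functions, for several families of systems. Every odd $N\ge3$ occurs for a polynomial system in $\mathbb R^3$, and $N=2^n-3$ occurs in dimension $n\ge4$ with degree at most 16. In these examples, neither feedback nor any other test of small-time decrease under bounded inputs lowers the order. For the system $\dot x_1=ax_3^L$, $\dot x_2=bx_3$, $\dot x_3=u$, with $L\ge3$ odd and $a,b$ smooth and nowhere zero, the least order is exactly $L$, but a linear preliminary feedback reduces it to one.

## I. Introduction

Consider a smooth single-input system
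$$\dot x=f(x)+ug(x),\qquad (x,u)\in\mathbb R^n\times\mathbb R,\qquad f(0)=0. \tag{1.1}$$
The Artstein–Sontag theorem [2], [10] provides a stabilizer when a smooth, positive definite and proper function $V$ satisfies $fV<0$ at every nonzero point where $gV=0$. Tsinias [11] allowed $fV=0$ at such points, provided that $[f,g]V\ne0$, and obtained stabilization by sampled-data feedback. Tsinias and Theodosis [12], [13] extended this to a hierarchy of conditions. At order $N$, certain derivatives of $V$ of length at most $N$ vanish, and one of length $N+1$ supplies the decrease. Chrysafi and Tsinias [4] enlarged the list of admissible brackets. Related conditions appear in [9], and in [14] for discontinuous Lyapunov functions.

Throughout, smooth means $C^\infty$. We write $XV:=(DV)X$, $[X,Y]:=XY-YX$ and $\mathrm{ad}_XY:=[X,Y]$. Subscripts on Lyapunov functions denote partial derivatives.

We ask whether high orders are needed, or whether a better choice of $V$ always avoids them. A test case is
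$$\dot x_1=a(x)x_3^L,\qquad \dot x_2=b(x)x_3,\qquad \dot x_3=u, \tag{1.2}$$
where $L\ge3$ is odd and $a,b$ are smooth and nowhere zero. Corollary 2 of [12] treats it with order $L$, and Brockett's condition [3] excludes order zero.

To our knowledge, the exclusion of order zero is the only earlier lower bound valid for every smooth $V$. In the driftless setting, [9, Example 2.2] shows that one particular function needs brackets of length three. The lower bounds of [1] and [15], the latter exponential, concern the degree of polynomial Lyapunov functions for systems without inputs. Here $V$ is an arbitrary smooth function, and it may have critical points away from the origin.

Our main result, Proposition 2, gives polynomial systems that satisfy the condition of [12] with order $N$, while every candidate $V$ has a nonzero point at which *all* derivatives along $f$ and $g$ of length at most $N$ vanish. The order is unbounded in dimension three and exponential in the dimension at fixed degree.

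Proposition 3 is a necessary condition of Brockett type. It shows that the order $L$ is optimal for (1.2) (Corollary 1), and it yields cubic systems of least order $2^{n-1}-1$ (Corollary 2). Proposition 4 shows that the obstruction for (1.2), unlike that of Proposition 2, is removed by the substitution $u=x_1+v$.

Section II contains the statements and Section III the proofs.

## II. Definitions and Main Results

We first name the hypothesis of [12, Proposition 3].

**Definition 1.** A smooth, positive definite and proper $V:\mathbb R^n\to\mathbb R^+$ is a *certificate* for (1.1) if the following holds at each $x\neq0$. Either $(gV)(x)\ne0$ or $(fV)(x)<0$, in which case we put $N(x)=0$, or there is an integer $N=N(x)\ge1$ such that
$$(gV)(x)=0,\qquad (\Delta_1\cdots\Delta_jV)(x)=0 \tag{2.1}$$
for all $\Delta_1,\dots,\Delta_j\in Lie\{f,g\}\setminus\{g\}$ whose orders (bracket lengths) add up to at most $N$, and one of these properties holds:

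- **(P1)** $(f^{N+1}V)(x)<0$;
- **(P2)** $N$ is odd and $((\mathrm{ad}_g^Nf)V)(x)\ne0$;
- **(P3)** $N$ is even and $((\mathrm{ad}_g^Nf)V)(x)<0$;
- **(P4)** $(f^{N+1}V)(x)=0$ and $((\mathrm{ad}_f^Ng)V)(x)\ne0$.

The *order* of $V$ is $\sup_xN(x)$, with $N(x)$ chosen least. We denote by $N^*(f,g)$ the least order of a certificate.

**Proposition 1** ([12, Proposition 3]). *If (1.1) has a certificate, then it is semi-globally asymptotically stabilizable by time-varying sampled-data feedback, for any prescribed partition of times.*

This result motivates the definition, but our proofs do not use it. The lower bounds will hold for the following larger class of functions.

**Definition 2.** A smooth, positive definite and proper $V$ is a *weak control Lyapunov function* (weak CLF) if
$$(gV)(x)=0\ \Rightarrow\ (fV)(x)\le0. \tag{2.2}$$
A smooth function $V$ is *$N$-flat at $x$* if
$$(X_1\cdots X_jV)(x)=0\quad\text{for all }X_1,\dots,X_j\in\{f,g\},\ 1\le j\le N. \tag{2.3}$$

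Every certificate is a weak CLF, and so is every function satisfying the hypotheses of [4, Proposition 2]. Expanding the brackets shows that (2.3) implies (2.1). It also shows that (2.3) excludes (P1)–(P4) for every smaller integer.

**Proposition 2.** *Suppose that either*

*(a) $n=3$ and $N\ge3$ is odd, or*

*(b) $n\ge4$ and $N=4(1+q+\dots+q^{n-3})+1$ for an integer $q\ge2$.*

*Then there is a polynomial system (1.1) on $\mathbb R^n$, of degree at most $2q+12$ in case (b), such that:*

*(i) it has a certificate of order at most $N$;*

*(ii) every weak CLF is $N$-flat at some nonzero point.*

*In particular, $N^*(f,g)=N$. For $q=2$, case (b) gives $N=2^n-3$ with degree at most 16.*

**Remark 1.** Property (ii) does not refer to a list of brackets. By Lemma 1 below, it persists under coordinate changes and under smooth feedback $u=\alpha_0(x)+\alpha_1(x)v$ with $\alpha_1$ nowhere zero.

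Moreover, let $V$ be *any* smooth, positive definite and proper function. Then there is $x_0\ne0$ such that, for every $M>0$, all trajectories from $x_0$ with $|u|\le M$ satisfy
$$V(x(t))\ge V(x_0)-C_Mt^{N+1}\quad\text{for small }t\ge0. \tag{2.4}$$
For a weak CLF this follows from (ii) and Lemma 1. Otherwise, take a point where $gV=0$ and $fV>0$. Thus no condition that detects small-time decrease of a smooth function under bounded inputs can treat these systems at a lower order, even if the input bound depends on the point. We make no such claim for nonsmooth functions, or for inputs that become unbounded as $t\to0$.

In the systems of Proposition 2 the field $g$ has zeros, and the flat point lies away from the origin. The next obstruction is local and occurs with $g$ nowhere zero.

**Proposition 3.** *Consider the system*
$$\dot z=yF(z,y),\qquad \dot y=u,\qquad (z,y)\in\mathbb R^{n-1}\times\mathbb R, \tag{2.5}$$
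*with $F$ smooth and $F(0,0)\ne0$. Let $p(z)$ be a smooth unit vector field near $z=0$ with $\langle p(z),F(z,0)\rangle=0$. Then, for every weak CLF $V$, each neighborhood of the origin contains a point $(z,0)\ne0$ at which*
$$V_y=0,\qquad \nabla_zV=\lambda p(z)\quad\text{for some }\lambda\ge0. \tag{2.6}$$

**Corollary 1.** *Consider (1.2), with $L\ge3$ odd and $a,b$ smooth and nowhere zero. For every weak CLF $V$ there are nonzero points, arbitrarily near the origin, at which $f=0$ and all brackets of $f,g$ of length at most $L$ annihilate $V$. Furthermore, $N^*(f,g)=L$.*

**Corollary 2.** *For every $n\ge3$ and every even $q\ge2$ there is a polynomial system (1.1) on $\mathbb R^n$ of degree $q+1$, with $g$ nowhere zero, such that*
$$N^*(f,g)=1+q+\dots+q^{n-2}.$$
*This order is attained using only (P2). For cubic systems it equals $2^{n-1}-1$.*

The lower bounds in both corollaries also apply to the conditions of [4], whose decisive term is again a power of $f$ or a combination of brackets of length $N+1$.

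**Remark 2.** For polynomial systems of degree $d$ in dimension $n\geq 2$, properties (P2)–(P4) can hold together with (2.1) only if $N\le(nd)^{O(n)}$. Indeed, $N$ is then the multiplicity of an isolated zero of $\langle p,f(x)\rangle$ along a trajectory of the Hamiltonian $\langle p,g(x)\rangle$, or the same with $f$ and $g$ exchanged. Gabrielov's estimate [6] bounds such multiplicities by $(nd)^{O(n)}$. Thus, at fixed degree, the exponent in Corollary 2 is optimal for these three properties up to a factor $O(\log n)$. We have no corresponding upper bound for (P1).

Finally, $N^*$ is far from being a feedback invariant.

**Proposition 4.** *Consider (1.2), with $L\ge3$ odd and $a,b$ smooth and nowhere zero. Then $N^*(f+x_1g,\,g)=1$.*

## III. Proofs

We use two standard facts. The first is a form of the Chen–Fliess expansion, and the second is a familiar smoothing device (see [8]).

**Lemma 1.** *A smooth $V$ is $N$-flat at $x_0$ if and only if, for every $M$, the trajectories from $x_0$ with $|u|\le M$ satisfy $V(x(t))-V(x_0)=O(t^{N+1})$ uniformly.*

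*Flatness is unchanged when $(f,g,V)$ is replaced by $(\alpha f+\alpha_0g,\ \alpha_1g,\ \theta\circ V)$, where all these functions are smooth and $\alpha,\alpha_1,\theta'$ do not vanish. At an $N$-flat point,*
$$(\alpha f)^{N+1}(\theta\circ V)=\alpha^{N+1}\theta'(V)\,f^{N+1}V. \tag{3.1}$$

*Proof:* Iterate the identity $V(x(t))=V(x_0)+\int_0^t(fV+u\,gV)\,ds$. Under (2.3), the difference $V(x(t))-V(x_0)$ reduces to an $(N+1)$-fold integral of a bounded function.

Conversely, follow $Y_1,\dots,Y_j\in\{f,f+g\}$ for times $t_1,\dots,t_j\ge0$, with $j\le N$. The change in $V$ is smooth in these times and is $O((t_1+\dots+t_j)^{N+1})$. Hence the coefficient $(Y_1\cdots Y_jV)(x_0)$ of $t_1\cdots t_j$ vanishes, and multilinearity gives (2.3).

The remaining assertions follow from the product and chain rules, since every additional term contains a derivative listed in (2.3). ∎

**Lemma 2.** *Let $W:\mathbb R^n\to\mathbb R^+$ be continuous, positive definite, proper, and smooth off the origin. Then there is a smooth $\theta$, with $\theta'>0$ on $(0,\infty)$, such that $\theta\circ W$ is smooth, positive definite and proper.*

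*Proof:* Let $\theta_j$ be smooth and unbounded, zero on $[0,1/j]$, and with positive derivative on $(1/j,\infty)$. Each $\theta_j\circ W$ is smooth. Choose $\varepsilon_j>0$ so that $\varepsilon_j\theta_j$ on $[0,j]$ and $\varepsilon_j\theta_j\circ W$ on $\{|x|\le j\}$ have $C^j$ norm at most $2^{-j}$. Take $\theta=\sum_j\varepsilon_j\theta_j$. ∎

Below we write $D_j:=1+q+\dots+q^{j-1}$, so that $D_1=1$ and $D_j=qD_{j-1}+1$.

***Proof of Proposition 2:*** We build a system that has to be driven to infinity, and then apply an inversion. The lines along which the input acts become circles through the origin, as in Artstein's example [2]. Write $N=2k+1$.

*Step 1: the system.* The auxiliary state is $\xi=(w,\zeta)\in\mathbb R^{n-1}\times\mathbb R$.

- In case (a), let $w=(s_1,s_2)$ and $\phi=s_1^k$.
- In case (b), let $m=n-2$, $w=(s_1,s_2,v_2,\dots,v_m)$ and $\phi=v_m$, and abbreviate $v_1:=s_1-1$. Here $k=2D_m$.

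Put
$$R=s_1^2+s_2^2,\qquad r=R-1,\qquad \beta=r^2-R\phi^2,\qquad \gamma=R\phi+r\beta.$$
Define $\dot\xi=\hat f(\xi)+u\hat g(\xi)$ by
$$\begin{aligned}
\dot s_1&=s_2+r^2s_1,\qquad \dot s_2=-s_1+r^2s_2,\\
\dot v_j&=v_{j-1}^q\,(s_2+r^2s_1),\qquad j=2,\dots,m,\\
\dot\zeta&=\zeta+\gamma(w)+u\beta(w),
\end{aligned} \tag{3.2}$$
where the middle line is absent in case (a). The motion of $w$ does not depend on $\zeta$ or $u$. Since $\dot R=2r^2R$, the sets $R=0$ and $R=1$ are invariant.

In case (b), solve the equations $dv_j/ds_1=v_{j-1}^q$ successively. Let $I=(I_2,\dots,I_m)$ be the value at $s_1=0$ of the solution through $(s_1,v)$. Then $(s_1,v)\mapsto(s_1,I)$ is a polynomial diffeomorphism fixing the origin, and $I$ is constant along (3.2). For fixed $I$, the coordinate $v_j$ is a polynomial in $s_1$ of degree exactly $D_j$. In case (a), put $I=0$.

We need the following property.

**(Z)** On $R=1$, each motion $w(t)$ is $2\pi$-periodic, and the zeros of $\phi(w(t))$ have order at most $k$. For one such motion, $t=0$ is a zero of order exactly $k$.

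On $R=1$ we have $s_1=\sin(t+t_0)$, which proves (Z) in case (a). In case (b), $\phi$ is a polynomial of degree $D_m$ in $s_1$, and $s_1(t)$ takes each value with multiplicity at most two. This gives the bound $2D_m=k$. On the motion starting from $s_1=1$, $s_2=0$, $v=0$, the function $\phi$ is a nonzero multiple of $(\cos t-1)^{D_m}$, so the bound is attained.

Let $d$ be the degree of (3.2); in case (b), $d=q+5$. Define
$$f(x)=|x|^{2d}\big(|x|^2\mathrm{Id}-2xx^T\big)\,\hat f\big(x/|x|^2\big), \tag{3.3}$$
and define $g$ from $\hat g$ in the same way. These fields are polynomial, have degree at most $2d+2$, and vanish at zero. Off the origin they are the images of $\hat f,\hat g$ under $x=\xi/|\xi|^2$, multiplied by the positive function $|x|^{2d}$. By Lemma 1 we may therefore work with (3.2) on $\{\xi\ne0\}$.

*Step 2: proof of (i).* The function $\Phi=\frac12(R+|I|^2+\zeta^2)$ is positive definite and proper. Apply Lemma 2 to $1/\Phi(x/|x|^2)$, extended by zero at the origin. This gives a smooth, positive definite and proper $V$ which, off the origin, is a function of $\Phi$ with negative derivative. We have
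$$\hat g\Phi=\beta\zeta,\qquad \hat f\Phi=r^2R+\gamma\zeta+\zeta^2.$$
If $\zeta=0$, then $\hat f\Phi=r^2R$. If $\beta=0$, then $\gamma^2=R^2\phi^2=r^2R$, so $\hat f\Phi=\gamma^2+\gamma\zeta+\zeta^2$. Consequently $\hat g\Phi=0$ implies $\hat f\Phi>0$, that is $fV<0$, unless $\zeta=0$ and $R\in\{0,1\}$.

Start at one of these remaining points. If $R=0$, then $\gamma=-1$ and $\beta=1$ along the motion. If $R=1$, then $\gamma=\phi$ and $\beta=-\phi^2$. In either case, using (Z), there is $0\le j\le k$ with
$$\gamma(w(t))=\gamma_0t^j+O(t^{j+1}),\quad\gamma_0\ne0,\qquad \beta(w(t))=O(t^j).$$
Hence $\zeta(t)=O(t^{j+1})$ for bounded inputs. For $u=0$ we have $\zeta(t)=\gamma_0t^{j+1}/(j+1)+O(t^{j+2})$.

Along these trajectories $\Phi-\zeta^2/2$ is constant. So $\Phi$ is $(2j+1)$-flat at the initial point, and $\hat f^{2j+2}\Phi>0$ there. By Lemma 1, $V$ satisfies (2.1) and (P1) with the integer $2j+1\le N$.

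*Step 3: every weak CLF has a ridge of constant height.* Let $V$ now be any weak CLF, and put $U(\xi)=V(\xi/|\xi|^2)$. Then $U>0$, $U\to0$ as $|\xi|\to\infty$, and
$$\hat gU=0\ \Rightarrow\ \hat fU\le0. \tag{3.4}$$
Take the distinguished motion $w(t)$ in (Z), and define
$$H(t)=\max_{\zeta\in\mathbb R}U(w(t),\zeta).$$
The maximizers lie in a fixed compact interval, so $H$ is Lipschitz.

Suppose $H$ is differentiable at $t$, and let $\zeta^*$ be a maximizer there. The function $U(w(\cdot),\zeta^*)$ touches $H$ from below at $t$, and $U_\zeta(w(t),\zeta^*)=0$. Hence, by (3.4),
$$H'(t)=(\hat fU)(w(t),\zeta^*)\le0.$$
Since $H$ is periodic, it is constant.

Choose a maximizer $\zeta_0$ at $t=0$. Let $\xi(t)=(w(t),\zeta(t))$ be the trajectory of $\hat f$ through $\xi_0=(w(0),\zeta_0)$, for both signs of $t$. The smooth function
$$\psi(t):=H-U(\xi(t))$$
satisfies $\psi\ge0$ and $\psi(0)=0$.

*Step 4: proof of (ii).* Write $\phi(t)=\phi(w(t))$. Let $\xi(t,\tau)$ be obtained from $\xi(t)$ by multiplying $s_1$ and $s_2$ by $1+\tau$. Then
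$$\beta(\xi(t,\tau))=(2\tau+\tau^2)^2-(1+\tau)^{2+2e}\phi(t)^2,$$
with $e=k$ in case (a) and $e=0$ in case (b). For small $t\ne0$, this is negative at $\tau=0$ and equals $(3+o(1))\phi(t)^2$ at $\tau=\pm|\phi(t)|$. It therefore has zeros $\tau_-<0<\tau_+$ with $|\tau_\pm|\le|\phi(t)|=O(|t|^k)$.

At both zeros $\hat g=0$, so $\hat fU\le0$ there by (3.4). The function $\tau\mapsto(\hat fU)(\xi(t,\tau))$ has uniformly bounded second derivative near $(t,\tau)=(0,0)$. Linear interpolation between $\tau_-$ and $\tau_+$ gives
$$-\psi'(t)=(\hat fU)(\xi(t))\le C|\tau_-\tau_+|\le C't^{2k}. \tag{3.5}$$
Integrating over $[t,0]$ yields $0\le\psi(t)\le C'|t|^{2k+1}$ for small $t<0$. Hence the Taylor coefficients of $\psi$ at zero vanish through degree $2k$. The coefficient of odd degree $2k+1$ also vanishes, because $\psi\ge0$ on both sides of zero. Thus
$$\psi(t)=O(t^{2k+2}). \tag{3.6}$$

Let $(w(t),\zeta_u(t))$ be the trajectory from $\xi_0$ for an input with $|u|\le M$. Since $\beta(w(t))=-\phi(t)^2$, we have $\zeta_u(t)-\zeta(t)=O(t^{2k+1})$. Since $U_\zeta(\xi_0)=0$, we have $U_\zeta=O(t)$ on the segment joining the two states. Together with (3.6), this gives
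$$U(w(t),\zeta_u(t))-U(\xi_0)=O(t^{2k+2}).$$
By Lemma 1, $V$ is $N$-flat at $\xi_0/|\xi_0|^2$. ∎

***Proof of Proposition 3:*** We use a degree argument in the tradition of [3], [5]. Such arguments need a nonzero Euler characteristic; compare [7]. Since $V$ may have critical points, we first establish this for its small sublevel sets.

Put $F_0=F(0,0)$. Fix an arbitrarily small closed ball $B$ about the origin on which
$$\langle F,F_0\rangle>0,\qquad |\langle p,F\rangle|\le\tfrac12|F|,\qquad |\langle p,F\rangle|\le C|y|. \tag{3.7}$$
If $V$ has a nonzero critical point in $B\cap\{y=0\}$, then (2.6) holds there with $\lambda=0$. Assume that it has none. By Sard's theorem there are regular values $0<c'<c$ and a ball $B'$ with
$$K':=\{V\le c'\}\subset B'\subset K:=\{V\le c\}\subset B.$$

*Step 1: $K$ is contractible.* Let $A=\{c'\le V\le c\}$. Choose $\eta>0$ so that $\nabla V\ne0$ on $A\cap\{|y|\le\eta\}$. Let $\sigma(y)$ be smooth and equal to $\operatorname{sgn}y$ for $|y|\ge\eta$. Put
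$$W=V-\delta\,\sigma(y)\langle z,F_0\rangle,\qquad\delta>0.$$
For small $\delta$, we have $\nabla W\ne0$ on $A\cap\{|y|\le\eta\}$, and $\langle\nabla W,\nabla V\rangle>0$ on $\partial K\cup\partial K'$.

At a point of $A$ with $|y|>\eta$, the equality $W_y=0$ means $V_y=0$. Then (2.2) gives
$$fW\le-\delta|y|\langle F,F_0\rangle<0.$$
So $W$ has no critical point in $A$.

The flow of $-\nabla W$ leaves $K$ and $K'$ forward invariant, and it decreases $W$ at a uniform rate in $A$. Its time-$T$ map therefore sends $K$ into $K'$ for large $T$. Hence the identity of $K$ is homotopic to a map into the ball $B'\subset K$, and $K$ is contractible. By the Poincaré–Hopf theorem, the outward field $\nabla V$ has degree $\chi(K)=1$ on $K$.

*Step 2: the degree argument.* For $\kappa\ge0$, let
$$Z_\kappa=(\nabla_zV-\kappa yF,\ V_y).$$
At a zero of $Z_\kappa$ in $B$, (2.2) gives $0\ge fV=\kappa y^2|F|^2$. Then $\kappa y=0$, and so $\nabla V=0$. Thus no $Z_\kappa$ vanishes on $\partial K$, and each has degree one.

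It follows that $Z_\kappa$ is a positive multiple of $(p,0)$ somewhere on $\partial K$. Otherwise a linear homotopy, nonvanishing on $\partial K$, would join it to $-(p,0)$, which has degree zero. At such a point,
$$V_y=0,\qquad \nabla_zV=\kappa yF+\lambda p,\qquad\lambda>0.$$
Projecting orthogonally to $F$ and using (3.7), we get $\lambda\le2|\nabla_zV|$. Therefore
$$0\ge fV=\kappa y^2|F|^2+\lambda y\langle p,F\rangle\ge y^2\big(\kappa|F|^2-2C|\nabla_zV|\big).$$
For large $\kappa$ the last factor is positive throughout $K$. Then $y=0$, which gives (2.6). ∎

***Proof of Corollary 1:*** Apply Proposition 3 with $F=(ax_3^{L-1},b)$ and $p=(1,0)$. It gives nonzero points, arbitrarily near the origin, with
$$x_3=0,\qquad V_2=V_3=0. \tag{3.8}$$

Every bracket other than $g$ is a combination of fields obtained from $f$ by applying $\mathrm{ad}_f$ and $\mathrm{ad}_g=\partial/\partial x_3$. These fields have zero third component. If the first component of such a field is divisible by $x_3^i$, with $1\le i\le L$, then $\mathrm{ad}_f$ preserves this divisibility and $\mathrm{ad}_g$ lowers $i$ by at most one.

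Hence, on $x_3=0$, each bracket of length at most $L$ has zero first component. It therefore annihilates $V$ at the points (3.8). Also $f=0$ at these points, so (P1) fails for every $N$. It follows that $N^*\ge L$.

The reverse inequality is the content of the proof of [12, Corollary 2]. For completeness we check it, with
$$V=x_1^2+x_2^{L+1}+x_3^{L+1}. \tag{3.9}$$
Let $x\ne0$ and $gV=0$, so that $x_3=0$ and $fV=0$. If $x_2\ne0$, then $[f,g]V=-bV_2\ne0$, and (P2) holds with $N=1$.

If $x_2=0$, bounded inputs give $x_3(t)=O(t)$, $x_2(t)=O(t^2)$ and $x_1(t)-x_1(0)=O(t^{L+1})$. So $V$ is $L$-flat at $x$. Moreover $(\mathrm{ad}_g^Lf)V=2L!\,ax_1\ne0$, and (P2) holds with $N=L$. ∎

***Proof of Corollary 2:*** Let $m=n-2$ and $L=D_{m+1}$, which is odd. Consider
$$\begin{aligned}
&\dot x_1=z_1z_m^q,\qquad \dot x_2=z_1,\qquad \dot z_1=u,\\
&\dot z_j=-z_j+z_1z_{j-1}^q+uD_jz_{j-1}^q,\qquad j=2,\dots,m.
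\end{aligned} \tag{3.10}$$
Both $f$ and $g$ are tangent to $S=\{z_j=z_1^{D_j},\ j=2,\dots,m\}$. In the coordinates $(x_1,x_2,z_1)$, the restriction to $S$ is (1.2) with $a=b=1$. A weak CLF restricts to a weak CLF on $S$, and derivatives along $f,g$ commute with restriction. Corollary 1 therefore gives $N^*\ge L$.

Let $J$ be the value of $(z_2,\dots,z_m)$ at the point where the orbit of $g$ meets $z_1=0$. Replacing $(z_2,\dots,z_m)$ by $J$ is a polynomial change of coordinates fixing the origin. Also $gJ=0$ and $S=\{J=0\}$. Take
$$V=x_1^2+x_2^{L+1}+z_1^{L+1}+|J|^2.$$
Then $gV=0$ only if $z_1=0$. On this hyperplane $J=(z_2,\dots,z_m)$ and $f=-\sum_{j\ge2}z_j\,\partial/\partial z_j$, so $fV=-2|J|^2$. The only points left to check lie in $S$, where $V$ restricts to (3.9). Hence $N^*\le L$. ∎

***Proof of Proposition 4:*** We construct a smooth, positive definite and proper $V$ such that each $x\ne0$ with $V_3=0$ satisfies one of the following:

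- **(A)** $fV<0$;
- **(B)** $x_3=0$ and $V_2\ne0$;
- **(C)** $x_2=x_3=0$, $V_2=0$ and $V_{33}<0$.

Such a $V$ is a certificate of order at most one for $\tilde f=f+x_1g$. Indeed, $\tilde fV=fV$ wherever $V_3=0$. In case (B), $[\tilde f,g]V=-bV_2\ne0$, which is (P2). In case (C),
$$\tilde f^2V=x_1\frac{\partial}{\partial x_3}(fV+x_1V_3)=x_1^2V_{33}<0,$$
which is (P1). Order zero is impossible, because a certificate for $(\tilde f,g)$ is a weak CLF for $(f,g)$, and so has points (3.8).

The function $V$ will have a local maximum across the $x_1$-axis, surrounded by a closed valley. One turn around the valley decreases $|x_1|$. Properties (A)–(C) are unaffected by sign changes of the coordinates, so we assume $a,b>0$.

*Step 1: a planar function.* Let $\psi(\xi,\eta)\ge0$ be smooth, positive at $(0,1)$, and supported within distance $1/4$ of that point. Put $E=\xi^2+\eta^2+\varepsilon\psi$, with $\varepsilon>0$ so small that $\eta E_\eta>0$ for $\eta\ne0$. The field
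$$Y=\eta\,\partial_\xi-(\eta E_\xi/E_\eta)\,\partial_\eta$$
extends smoothly as $\eta\partial_\xi-\xi\partial_\eta$ near $\eta=0$, and $YE=0$.

The curve $\{E=1\}$ is a periodic orbit of $Y$. It consists of the lower unit semicircle and a graph $0\le\eta_+(\xi)\le\sqrt{1-\xi^2}$, with $\eta_+(0)<1$. Since $L\ge 3$ is odd,
$$\oint\eta^L\,dt=\int_{-1}^1\Big(\eta_+(\xi)^{L-1}-(1-\xi^2)^{(L-1)/2}\Big)d\xi<0.$$
Integrating along the orbit and extending smoothly, we obtain a function $Q$ on the plane for which $YQ+\eta^L$ is a negative constant on $\{E=1\}$. Hence there is $\delta\in(0,1/4)$ such that
$$YQ+\mu\eta^L<0\qquad\text{whenever }|E-1|\le2\delta,\ |\mu-1|\le\delta. \tag{3.11}$$

Let $\chi\ge0$ be smooth, equal to one on $[1-\delta,1+\delta]$, and supported in $(1-2\delta,1+2\delta)$. Let $h>0$ be smooth on $[0,\infty)$, with $h'<0$ on $[0,1)$, $h'>0$ on $(1,\infty)$, and $h(s)=s$ for $s\ge3$. Define
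$$H=\Lambda h(E)+\chi(E)Q.$$
We claim that there is $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$ and $|\mu-1|\le\delta$, then $H>0$, and each point with $H_\eta=0$ satisfies one of:

- **(A′)** $\eta H_\xi+\mu\eta^L<0$;
- **(B′)** $\eta=0$ and $H_\xi\ne0$;
- **(C′)** $\xi=\eta=0$, $H_\xi=0$ and $H_{\eta\eta}<0$.

Positivity is clear for large $\Lambda$. Suppose $H_\eta=0$.

**Case 1:** $|E-1|\le\delta$. Here $\eta H_\xi=YH=YQ$, and (3.11) gives (A′).

**Case 2:** $|E-1|>2\delta$. Here $H=\Lambda h(E)$ and $h'(E)\ne0$, so $\eta=0$. If $\xi\ne0$, then (B′) holds. At the origin, $H_\xi=0$ and $H_{\eta\eta}=2\Lambda h'(0)<0$, which is (C′).

**Case 3:** $\delta\le|E-1|\le2\delta$. Put $\omega=\Lambda h'(E)+\chi'(E)Q$. On this compact set, $|\omega|\to\infty$ uniformly as $\Lambda\to\infty$. The equation $H_\eta=\omega E_\eta+\chi Q_\eta=0$ therefore forces $\eta\to0$ uniformly.

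On $\eta=0$, (3.11) reads $\xi Q_\eta>0$. So for large $\Lambda$, near the point under consideration, we have $E=\xi^2+\eta^2$, $|\xi|\ge1/2$ and $\xi Q_\eta>0$. It follows that
$$2\omega\xi\eta=-\chi\,\xi Q_\eta\le0,\qquad H_\xi+\mu\eta^{L-1}=2\omega\xi+O(1).$$
For large $\Lambda$, the second expression is nonzero and has the sign of $\omega\xi$. This gives (A′) if $\eta\ne0$, and (B′) if $\eta=0$. The claim is proved.

*Step 2: insertion along the axis.* For $x_1>0$, let $\kappa(x_1)=2x_1(a/b)(x_1,0,0)>0$. Let $\rho(x_1)$ be a smooth function, to be chosen, with $0<\rho\le\min(1,x_1)$ and $|\rho'|\le1$. Put $(\xi,\eta)=(x_2,x_3)/\rho$ and
$$V=x_1^2+\rho^2h(E)+\kappa\rho^L\chi(E)Q. \tag{3.12}$$
Thus $V=x_1^2+\kappa\rho^LH$, with $\Lambda=\rho^{2-L}/\kappa$. Also $V=|x|^2$ wherever $\xi^2+\eta^2\ge3$. Direct computation gives
$$V_2=\kappa\rho^{L-1}H_\xi,\qquad V_3=\kappa\rho^{L-1}H_\eta,\qquad fV=b\kappa\rho^L(\eta H_\xi+\mu\eta^L), \tag{3.13}$$
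where $\mu=aV_1/(b\kappa)$.

In the tube $\xi^2+\eta^2\le4$, differentiation of (3.12) gives
$$|V_1-2x_1|\le C\rho\,(1+\kappa+|\kappa'|).$$
There also $(a/b)(x)-(a/b)(x_1,0,0)=O(\rho)$, locally uniformly in $x_1$. Hence there is a positive continuous function $\rho_0$ on $(0,\infty)$ such that $\rho\le\rho_0$ ensures $\Lambda\ge\Lambda_0$ and $|\mu-1|\le\delta$ throughout the tube. A function $\rho$ meeting all the requirements is obtained by summing the members of a locally finite partition of unity with sufficiently small positive coefficients.

By (3.13), properties (A′)–(C′) give (A)–(C) in the tube. Outside it, $V=|x|^2$, and (B) holds wherever $V_3=0$.

Since $L$ is odd, the change $(x,u)\mapsto(-x,-u)$ preserves the form of (1.2) and the signs of $a,b$. The same construction therefore applies for $x_1<0$. Both tubes lie in the cone $x_2^2+x_3^2\le4x_1^2$. So the two definitions join as $|x|^2$ near each nonzero point of the plane $x_1=0$, where (B) again holds if $V_3=0$.

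In the tubes, $|x|^2/5\le V\le C|x|^2$. Thus $V$ is continuous, positive definite, proper, and smooth off the origin. Lemma 2 makes it smooth everywhere, and composition with $\theta$ preserves (A)–(C). ∎

## References

[1] A. A. Ahmadi and P. A. Parrilo, "Stability of polynomial differential equations: complexity and converse Lyapunov questions," arXiv:1308.6833.

[2] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Analysis*, vol. 7, pp. 1163–1173, 1983.

[3] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983, pp. 181–191.

[4] K. Chrysafi and J. Tsinias, "A general class of control Lyapunov functions and sampled-data stabilization," arXiv:1908.00934.

[5] J.-M. Coron, "A necessary condition for feedback stabilization," *Systems Control Lett.*, vol. 14, pp. 227–232, 1990.

[6] A. Gabrielov, "Multiplicity of a zero of an analytic function on a trajectory of a vector field," in *The Arnoldfest*, Fields Inst. Commun., vol. 24, 1999, pp. 191–200.

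[7] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215.

[8] Y. Lin, E. D. Sontag and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, vol. 34, pp. 124–160, 1996.

[9] M. Motta and F. Rampazzo, "Lyapunov-like functions involving Lie brackets," arXiv:1608.02712.

[10] E. D. Sontag, "A 'universal' construction of Artstein's theorem on nonlinear stabilization," *Systems Control Lett.*, vol. 13, pp. 117–123, 1989.

[11] J. Tsinias, "New results on sampled-data feedback stabilization for autonomous nonlinear systems," arXiv:1207.0907.

[12] J. Tsinias and D. Theodosis, "Sufficient Lie algebraic conditions for sampled-data feedback stabilization," arXiv:1506.00078.

[13] J. Tsinias and D. Theodosis, "Sufficient Lie algebraic conditions for sampled-data feedback stabilizability of affine in the control nonlinear systems," *IEEE Trans. Automat. Control*, vol. 61, pp. 1334–1339, 2016.

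[14] J. Tsinias and D. Theodosis, "Further remarks on the sampled-data feedback stabilization problem," arXiv:2307.11517.

[15] Y. Zhao, T. Zhao and T. Gan, "Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity," arXiv:2612.03890.
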